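# Scattering supports and far field splitting by area minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A far field of the Helmholtz equation does not determine the support of its source. It does determine a smallest convex set that carries it, and a smallest union of well-separated convex sets. We show that, in two and three dimensions, convexity can be replaced by a weaker condition taken from Plateau's problem. Every far field of a compactly supported source has a smallest carrier among the sets that are closed under passing to surfaces of least area. This carrier lies inside both classical supports, and it can be a nonconvex body or a curved soap film. We also prove two converse results. The members of any larger family of sets with connected complement that admits smallest carriers satisfy the same condition for surfaces in their interior. A smooth star-shaped body belongs to some family that admits smallest carriers and is invariant under rigid motions if and only if its mean curvature is nonnegative. Finally, in three dimensions any two splittings of a far field into components with disjoint convex carriers have a common refinement, however close the carriers are. A refinement of the true splitting is recovered from noisy data, in the limit of vanishing noise, by finitely many $\ell^1$ problems. These use bounds on the total extent and strength of the sources and on the gaps between them, but not their number or locations.

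Mathematics subject classifications (MSC2020): 35R30, (35J05, 49Q05)

Keywords: Inverse source problem, Helmholtz equation, scattering support, far field splitting, Plateau's problem

Short title: Scattering supports by area minimization

## 1 Introduction

What does a single far field say about the location of its source? Since non-radiating sources can be added at will, one can only hope for lower bounds on the support. Even these are delicate, because in general there is no smallest set from which a given far field can be radiated. The continuation of the wave towards its source may branch, and a branch cut can be moved without changing the far field. A notion of support must therefore restrict the competing sets. Kusiak and Sylvester [11] proved that every far field has a smallest convex carrier, its *convex scattering support*. Sylvester [15] extended this to unions of *well-separated* convex sets, whose diameters are smaller than their mutual distances. He also showed that arbitrary compact sets cannot be admitted, and that in the plane arbitrary disjoint unions of convex sets cannot be admitted either. We are not aware of a finer notion of support for far fields.

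The wish to resolve several source components led to the *far field splitting* problem, which asks for the far fields that the components radiate individually. Griesmaier, Hanke and Sylvester [6] solved it by a Galerkin method, given well-separated balls that contain the components. Griesmaier and Sylvester [7] used weighted $\ell^1$ minimization and improved the balls iteratively, pointing out that the updated balls are not guaranteed to remain valid. The stability estimates in [8] also presuppose approximate locations. These works raise two questions. Which geometric condition is responsible for the existence of a smallest carrier? And when does the far field itself, without prescribed locations, determine how it splits?

We answer the first question in terms of Plateau's problem. Roughly speaking, we call a compact set a *Plateau set* if, together with any surface, it contains the surfaces of least area with the same rim. Our main result is that every far field in two or three dimensions has a smallest carrier among the intersections of Plateau sets. This *Plateau scattering support* is contained in the supports from [11, 15]. It needs no convex pieces. For instance, if a wire frame spans a unique surface of least area, and this surface is smooth and orientable, then it is the support of the Kirchhoff far field of the frame.

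The condition is close to necessary. In any larger family that admits smallest carriers, each member satisfies it for all surfaces in its interior. Moreover, a family that admits smallest carriers and is invariant under rigid motions cannot contain a set with a smooth boundary point of negative mean curvature. For smooth star-shaped bodies this obstruction is the only one. Thus the convexity in the planar theory corresponds in space to mean convexity.

As to the second question, we show that in three dimensions the identifiability of a splitting requires no separation at all. Any two splittings with disjoint convex carriers have a common refinement, and the same holds for Plateau sets without handles. This leads to a procedure that generates its own a priori information on the source locations and that provably converges. The procedure is an exhaustive search, and we make no claim about its efficiency or its rate of convergence.

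Several ingredients come from elsewhere. The gluing of two continuations of a wave is the basic device of [11, 15]. The version of Plateau's problem that we use is the unoriented one [4, 5]. One of our criteria is the strict outward minimizing property from [10], and other hulls defined by minimal surfaces are studied in [3]. For holomorphic functions of one variable, Stahl [14] selects canonical branch cuts by a different principle, that of minimal capacity.

Section 2 reduces the existence of smallest carriers to a topological condition. In Section 3 we construct the Plateau scattering support, and in Section 4 we compare it with the convex notions. Section 5 contains the converse results. Far field splitting is treated in Section 6, which is followed by some conclusions.

## 2 Far field patterns and their carriers

Throughout, $n\in\{2,3\}$ and the wave number $\kappa>0$ is fixed. Let $\Phi_\kappa$ be the radiating fundamental solution of the Helmholtz equation in $\mathbb R^n$. A *source* is a compactly supported complex measure $f$, for instance a compactly supported $L^2$ function. It radiates the wave $u=\Phi_\kappa*f$, which solves $-\Delta u-\kappa^2u=f$. Up to a constant factor, the far field pattern of $u$ is

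$$u^\infty(\hat x)=(\mathcal Ff)(\hat x)=\int e^{-\mathrm i\kappa\hat x\cdot y}\,\mathrm df(y),\qquad \hat x\in S^{n-1}.$$

By Rellich's lemma and unique continuation, a radiating solution of the Helmholtz equation on a connected open set with compact complement is determined by its far field pattern. Entire radiating solutions vanish (see [2]).

As in [7], a compact set $K$ *carries* $u^\infty$ if each open neighborhood of $K$ contains the support of an $L^2$ source with far field pattern $u^\infty$. We write $K^c=\mathbb R^n\setminus K$, and we call a compact set $K$ *full* if $K^c$ is connected. Intersections of full sets are full. By Alexander duality [13, Ch. 6],

$$K\text{ is full}\iff \check H^{n-1}(K)=0,\tag{2.1}$$

where $\check H$ denotes Čech cohomology with real coefficients. In particular, a finite disjoint union of compact sets is full if and only if each of them is full.

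**Lemma 2.1.** *Let $K$ be full.*

*(a) $K$ carries $u^\infty$ if and only if there is a radiating solution $u_K$ on $K^c$ with far field pattern $u^\infty$.*

*(b) If $K$ carries $u^\infty$ and is the disjoint union of compact sets $K_1,\dots,K_m$, then there is exactly one decomposition $u^\infty=u_1^\infty+\dots+u_m^\infty$ such that $K_j$ carries $u_j^\infty$ for each $j$.*

*Proof.* (a) Given $u_K$, let $\chi$ be a smooth cutoff function that equals one near $K$ and is supported in a prescribed neighborhood. Then $(1-\chi)u_K$ is radiated by a smooth source in that neighborhood.

Conversely, let $K$ carry $u^\infty$. For each $\varepsilon>0$ we obtain a radiating solution with far field pattern $u^\infty$ on the unbounded component of $\{\operatorname{dist}(\cdot,K)>\varepsilon\}$. These solutions extend one another, and their domains exhaust $K^c$ because $K^c$ is connected.

(b) Choose cutoff functions $\chi_j$ with disjoint supports and $\chi_j=1$ near $K_j$. Let $f_j=(\Delta+\kappa^2)(\chi_ju_K)$ on $K^c$ and $f_j=0$ on $K$. Then $\sum_jf_j$ radiates $(1-\sum_j\chi_j)u_K$. Replacing $\chi_j$ by a cutoff function with smaller support changes $f_j$ by a non-radiating source. Hence $K_j$ carries $u_j^\infty=\mathcal Ff_j$.

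For uniqueness, suppose that $\sum_ju_j^\infty=0$. The corresponding waves $u_j$ on $K_j^c$ sum to zero on $K^c$. Thus $u_j$ is continued across $K_j$ by $-\sum_{l\ne j}u_l$, and so it vanishes. ∎

**Definition 2.2.** A family $\mathcal A$ of full sets is a *support family* if every far field pattern that is carried by a member of $\mathcal A$ has a carrier in $\mathcal A$ that is contained in all its other carriers in $\mathcal A$.

**Proposition 2.3.** *Let $K$ and $L$ be full. Then $K\cup L$ is full if and only if every far field pattern carried by both $K$ and $L$ is carried by $K\cap L$.*

*Proof.* If $K\cup L$ is full, then $u_K=u_L$ on $K^c\cap L^c$. Together they define a radiating solution on $(K\cap L)^c$, and Lemma 2.1 applies.

Suppose now that $K^c\cap L^c$ has a bounded component $U$. Let $w$ be a plane wave on $U$ and zero on the other components. Choose a smooth partition of unity $\chi_1+\chi_2=1$ on $\Omega=K^c\cup L^c$, subordinate to $K^c$ and $L^c$, respectively. After extension by zero, $w_1=\chi_2w$ is smooth on $K^c$ and $w_2=-\chi_1w$ is smooth on $L^c$. Since $w_1-w_2=w$, the functions $(\Delta+\kappa^2)w_i$ fit together to some $g\in C^\infty(\Omega)$.

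An elliptic operator with constant coefficients maps $C^\infty(\Omega)$ onto itself for every open set $\Omega$ [9, Sects. 10.6 and 10.8]. So we can solve $(\Delta+\kappa^2)h=g$ in $\Omega$. Then $u_1=w_1-h$ and $u_2=w_2-h$ solve the Helmholtz equation on $K^c$ and $L^c$, and $u_1-u_2=w$. Outside a large ball they coincide, and by Green's representation formula they are the sum of a radiating and an entire solution there. Subtracting the latter from both, we may assume that $u_1$ and $u_2$ are radiating.

Their common far field pattern is carried by $K$ and by $L$. If it were carried by $K\cap L$, then $u_{K\cap L}$ would agree with $u_1$ on $K^c$ and with $u_2$ on $L^c$. This contradicts $w\neq0$. ∎

**Corollary 2.4.** *(a) The union of two members of a support family is full.*

*(b) Let $\mathcal A$ be a family of full sets such that $K\cap L\in\mathcal A$ and $K\cup L$ is full for all $K,L\in\mathcal A$. Then the intersections of the nonempty subfamilies of $\mathcal A$ form a support family.*

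*Proof.* Part (a) follows from Proposition 2.3, since compact supersets of carriers are carriers. For (b), let $K_0$ be the intersection of all carriers of $u^\infty$ in $\mathcal A$. By compactness, each open neighborhood of $K_0$ contains a finite intersection of these carriers, which carries $u^\infty$ by Proposition 2.3. Hence $K_0$ carries $u^\infty$. If an intersection of members of $\mathcal A$ carries $u^\infty$, then each of these members does, so the intersection contains $K_0$. ∎

## 3 The Plateau scattering support

We write $|T|$ for the $(n-1)$-dimensional Hausdorff measure of a set $T$ and call it area, also when $n=2$. A *surface* is a bounded, countably $(n-1)$-rectifiable Borel set of finite area. Identities and inclusions involving surfaces are understood up to sets of area zero, and $\triangle$ denotes the symmetric difference.

Let $\mathcal E$ be the class of bounded sets of finite perimeter, and let $\partial^*E$ be the reduced boundary of $E\in\mathcal E$. We use the following standard facts (see [12] and [4, 4.5.11]).

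- (P1) $\mathcal E$ is closed under finite unions, intersections and differences, and $\partial^*(E\triangle F)=\partial^*E\,\triangle\,\partial^*F$.
- (P2) A bounded Borel set $E$ with $|\partial E|<\infty$ belongs to $\mathcal E$, and $\partial^*E\subset\partial E$.
- (P3) The characteristic function of $E\in\mathcal E$ is a.e. constant on each connected open set that misses $\partial^*E$. Thus, if $K$ is full and $\partial^*E\subset K$, then $E\setminus K$ has volume zero.
- (P4) Intersection with a ball does not increase the perimeter. Subsets of a fixed ball with uniformly bounded perimeters are relatively compact in $L^1$, and the perimeter in an open set is lower semicontinuous under $L^1$ convergence.

Two surfaces $S$ and $T$ are *equivalent* if $S\triangle T=\partial^*F$ for some $F\in\mathcal E$. By (P1) this is an equivalence relation. It expresses that $S$ and $T$ have the same rim, orientations being disregarded. A surface has *least area* if no equivalent surface has smaller area.

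**Definition 3.1.** A full set $K$ with $|\partial K|<\infty$ is a *Plateau set* if every surface of least area that is equivalent to a surface in $K$ is itself contained in $K$. An intersection of Plateau sets is called *Plateau convex*. The *Plateau hull* of a compact set is the intersection of all Plateau sets that contain it.

Closed balls are Plateau sets, as we verify in Theorem 4.1 below.

**Theorem 3.2.** *Let $n\in\{2,3\}$.*

*(a) Every far field pattern $u^\infty$ of a compactly supported source has a smallest Plateau convex carrier $\mathscr P(u^\infty)$.*

*(b) If $\mathcal Ff=u^\infty$, then $\mathscr P(u^\infty)$ is contained in the Plateau hull of $\operatorname{supp}f$.*

*(c) Let $K\ne\emptyset$ be full. For all $f$ in a residual subset of the Banach space of measures on $K$, no full proper subset of $K$ carries $\mathcal Ff$. In particular, $\mathscr P(\mathcal Ff)=K$ for these $f$ if $K$ is Plateau convex.*

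We call $\mathscr P(u^\infty)$ the *Plateau scattering support* of $u^\infty$. Two lemmas prepare the proof.

**Lemma 3.3.** *Let $U\in\mathcal E$, and let $T\subset\partial^*U$ be a surface. Then $T$ is equivalent to a surface of least area.*

*Proof.* We minimize $J(F)=|T\triangle\partial^*F|$ over $\mathcal E$. Let $B$ be an open ball containing $\overline U$. By (P4) we have $J(F\cap B)\le J(F)$, and clearly $|\partial^*F|\le J(F)+|T|$. Hence some minimizing sequence $(F_k)$ converges in $L^1$ to a set $F\in\mathcal E$.

Given $\varepsilon>0$, choose a compact set $T'\subset T$ with $|T\setminus T'|<\varepsilon$. For a suitable small $r>0$, the open $r$-neighborhood $O$ of $T'$ satisfies $|(\partial^*U\cap O)\setminus T'|<\varepsilon$ and $|\partial^*F\cap\partial O|=0$. Replacing $T$ by $\partial^*U\cap O$ changes the values of $J$ by less than $2\varepsilon$. By (P1), it turns $J$ into

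$$G\mapsto|\partial^*(U\triangle G)\cap O|+|\partial^*G\setminus O|.$$

Lower semicontinuity in the open sets $O$ and $\mathbb R^n\setminus\overline O$ gives $J(F)\le\lim_kJ(F_k)+4\varepsilon$. Thus $F$ is a minimizer. ∎

**Lemma 3.4.** *(a) A finite or countable intersection $K$ of Plateau sets is a Plateau set if $|\partial K|<\infty$. This is always the case for finite intersections.*

*(b) The union of two Plateau sets is full.*

*Proof.* Part (a) is immediate from the definition and from $\partial(K\cap L)\subset\partial K\cup\partial L$.

For (b), let $K$ and $L$ be Plateau sets, and suppose that $(K\cup L)^c$ has a bounded component $U$. Then $\partial U\subset\partial K\cup\partial L$, so $U\in\mathcal E$. The surfaces

$$T_K=\partial^*U\cap K\subset K\qquad\text{and}\qquad T_L=\partial^*U\setminus K\subset L$$

are equivalent. By Lemma 3.3 their class contains a surface $S$ of least area. Since both $K$ and $L$ are Plateau sets, $S\subset K\cap L$.

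Write $S\triangle T_K=\partial^*F_K$ and $S\triangle T_L=\partial^*F_L$. These boundaries lie in $K$ and $L$, respectively, so $F_K\setminus K$ and $F_L\setminus L$ have volume zero by (P3). By (P1) the set $F_K\triangle F_L\triangle U$ has perimeter zero, hence volume zero. It follows that almost every point of $U$ belongs to $K\cup L$, which is absurd. ∎

*Proof of Theorem 3.2.* Every far field pattern is carried by a large ball. Thus (a) follows from Lemma 3.4 and Corollary 2.4. By Lemma 2.1, each Plateau set that contains $\operatorname{supp}f$ carries $\mathcal Ff$, which gives (b).

To prove (c), fix a countable base of open balls. For a ball $B$ from this base that meets $\partial K$, and for $N\in\mathbb N$, consider the measures $f$ on $K$ with $|\Phi_\kappa*f|\le N$ on $B\setminus K$. They form a closed set. It has empty interior, because adding any nonzero point mass at a point of $B\cap\partial K$ destroys the bound. So for a residual set of $f$, the restriction of $\Phi_\kappa*f$ to $K^c$ is unbounded near every point of $\partial K$.

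Let $f$ be such a measure, and let a full set $L\subset K$ carry $\mathcal Ff$. Then $u_L=\Phi_\kappa*f$ on $K^c$, whence $\partial K\subset L$. The connected unbounded set $L^c$ therefore lies in $K^c$, and $L=K$. ∎

## 4 Comparison with convex notions of support

We need the interior regularity of surfaces of least area. Let $S=T\triangle\partial^*F$ have least area. A modification of $F$ in a compact subset of $\mathbb R^n\setminus\overline T$ changes $|S|$ and $|\partial^*F|$ by the same amount. Hence $F$ minimizes perimeter in $\mathbb R^n\setminus\overline T$, and since $n\le3$, the regularity theory in [12, Part III] gives the following.

- (P5) $\partial^*F\setminus\overline T$ is a relatively closed, embedded, real analytic hypersurface of $\mathbb R^n\setminus\overline T$ with vanishing mean curvature.

Recall that the distance from a fixed point has no local maximum on such a hypersurface.

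A *smooth star-shaped body* is a translate of a set $\{\rho\le1\}$, where $\rho$ is positively homogeneous of degree one, and smooth and positive away from the origin. Its mean curvature $H$ is the sum of the principal curvatures, with the sign that makes it positive for balls.

**Theorem 4.1.** *Each of the following compact sets $K\subset\mathbb R^n$, $n\in\{2,3\}$, is a Plateau set.*

*(a) A set with $|\partial K|<\infty$ such that*

$$|\partial^*U\cap K|<|\partial^*U\setminus K|\quad\text{for all }U\in\mathcal E\text{ of positive volume with }U\subset K^c.\tag{4.1}$$

*(b) A smooth star-shaped body with $H\ge0$, or a convex set.*

*(c) For $n=2$, a disjoint union of compact convex sets $K_1,\dots,K_m$ such that*

$$\sum_{a=1}^k|x_a-y_a|<\sum_{a=1}^k|y_a-x_{a+1}|,\qquad x_{k+1}:=x_1,\tag{4.2}$$

*whenever $k\ge2$, the indices $j_1,\dots,j_k$ are distinct, and $x_a,y_a\in K_{j_a}$.*

*(d) A union of compact convex sets $K_1,\dots,K_m$ with $\operatorname{diam}K_j<\operatorname{dist}(K_j,K_l)$ for all $j\ne l$.*

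Condition (4.1) is a version of the strict outward minimizing property [10]. It has the form of the null space property for basis pursuit [1], with closed surfaces in the role of the null space.

*Proof.* (a) A bounded component of $K^c$ would violate (4.1), so $K$ is full. Let $S=T\triangle\partial^*F$ have least area, where $T\subset K$, and put $U=F\setminus K$. Then $\partial^*U\setminus K=S\setminus K$. If $U$ had positive volume, we would get

$$|S\triangle\partial^*U|\le|S\cap K|+|\partial^*U\cap K|<|S|.$$

Hence $U$ has volume zero and $S\subset K$.

(b) Let $K=\{\rho\le1\}$ and $X=\nabla\rho/|\nabla\rho|$. Then $\operatorname{div}X(x)=H(x/\rho(x))/\rho(x)\ge0$. For $U$ as in (4.1), the outer normal $\nu_U$ equals $-X$ on $\partial^*U\cap K$. The divergence theorem gives

$$0\le\int_U\operatorname{div}X=\int_{\partial^*U\setminus K}X\cdot\nu_U-|\partial^*U\cap K|\le|\partial^*U\setminus K|-|\partial^*U\cap K|.$$

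Suppose that the right hand side vanishes. Then $\nu_U=X$ on $\partial^*U\setminus K$. So the derivatives of the characteristic function of $U$ tangential to the level sets of $\rho$ vanish in $K^c$, and $U$ is a.e. a union of level sets. Since $H>0$ at a point of $\partial K$ farthest from the origin, $\int_U\operatorname{div}X>0$, a contradiction. This proves (4.1).

In particular, closed balls are Plateau sets. A compact convex set is a countable intersection of closed balls, so Lemma 3.4(a) applies to it.

In (c) and (d) the set $K$ is full and $|\partial K|<\infty$. Let $S=T\triangle\partial^*F$ have least area, where $T\subset K$. We must show that the hypersurface $M=\partial^*F\setminus K$ is empty.

(c) By (P5) the components of $M$ are open segments with endpoints in $K$. By convexity each of them joins two different sets $K_j$, and since $|M|<\infty$ there are finitely many. Regard them as the edges of a multigraph with vertices $1,\dots,m$.

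For small $\varepsilon$, the closed curve $\{\operatorname{dist}(\cdot,K_j)=\varepsilon\}$ crosses each segment that ends on $K_j$ once, transversally, and meets no other segment. At each crossing it enters or leaves $F$. So every vertex has even degree.

If $M\ne\emptyset$, the multigraph therefore has a cycle with distinct vertices $j_1,\dots,j_k$, $k\ge2$. Let its edges run from $y_a\in K_{j_a}$ to $x_{a+1}\in K_{j_{a+1}}$. Together with the chords $[x_a,y_a]$ they form the boundary of a simple polygon $G$. By (4.2),

$$|S\triangle\partial^*G|\le|S|-\sum_a|y_a-x_{a+1}|+\sum_a|x_a-y_a|<|S|,$$

a contradiction.

(d) For $n=2$ this is a special case of (c), so let $n=3$. The hypothesis is preserved under small enlargements of the sets $K_j$. By Lemma 3.4(a) we may therefore assume that they are convex bodies with smooth boundaries.

By Jung's theorem, $K_j$ lies in a closed ball with center $z_j\in K_j$ and radius $2c_j=\sqrt{3/8}\,\operatorname{diam}K_j$. Put $d_j=\operatorname{dist}(\cdot,K_j)$ and $w_j=\pi c_j/2$. Then $w_j<\frac12\operatorname{diam}K_j$, so the sets $\{d_j\le w_j\}$ are pairwise disjoint.

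We identify surfaces with rectifiable chains modulo 2. The compactly supported cycles then correspond to the reduced boundaries of sets in $\mathcal E$, and Lipschitz images and cones are available ([4, 4.2.26], [5]).

Fix $j$. For almost every $t\in(0,w_j)$, the set $\Gamma_t=M\cap\{d_j=t\}$ consists of finitely many smooth closed curves, and it is the boundary of $Z_t=\partial^*F\cap\{d_j<t\}$. Let $p$ be the nearest point projection onto $K_j$, and add to $p_\#Z_t$ the cone over $p_\#\Gamma_t$ with vertex $z_j$. The result is a cycle in $K_j$, so it equals $\partial^*F_{j,t}$ for some $F_{j,t}\in\mathcal E$.

Let $\alpha\in[0,\pi/2]$ be the angle between $\nabla d_j$ and the normal line of $M$. The map $p$ is 1-Lipschitz, fixes $K_j$, and is constant in the direction $\nabla d_j$. So its Jacobian on $M$ is at most $\cos\alpha$. Consequently $\partial^*F_{j,t}$ differs from $\partial^*F\cap K_j$ by a set of area at most

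$$A_j(t)=\int_{M\cap\{d_j<t\}}\cos\alpha+c_j\operatorname{length}(\Gamma_t).$$

We average with the probability density $c_j^{-1}\sin(t/c_j)$ on $(0,w_j)$. By Fubini's theorem and the coarea formula,

$$\int_0^{w_j}A_j(t)\,\frac{\sin(t/c_j)}{c_j}\,\mathrm dt=\int_{M\cap\{d_j<w_j\}}\Big(\cos\alpha\cos\frac{d_j}{c_j}+\sin\alpha\sin\frac{d_j}{c_j}\Big)\le|M\cap\{d_j<w_j\}|.$$

Choose an admissible $t_j$ for which $A_j(t_j)$ does not exceed the right hand side. The surface $S'=T\triangle\partial^*F_{1,t_1}\triangle\cdots\triangle\partial^*F_{m,t_m}$ is equivalent to $S$, and

$$|S\cap K|+|M|=|S|\le|S'|\le|S\cap K|+\sum_j|M\cap\{d_j<w_j\}|.$$

Hence $M$ is the disjoint union of the relatively open sets $M_j=M\cap\{d_j\le w_j\}$.

Suppose that $x_0\in M_j$, and take a closed ball that contains $K_j$ but not $x_0$. The distance from its center attains its maximum over the compact set $K_j\cup M_j$ at a point of $M_j$. This is impossible, so $M=\emptyset$. ∎

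Let $\mathscr C(u^\infty)$ be the convex scattering support [11], and let $\mathscr W(u^\infty)$ be the smallest carrier among unions of well-separated convex sets [15].

**Corollary 4.2.** *We have $\mathscr P(u^\infty)\subset\mathscr W(u^\infty)\subset\mathscr C(u^\infty)$, and $\mathscr C(u^\infty)$ is the convex hull of $\mathscr P(u^\infty)$.*

*Proof.* By Theorem 4.1(d), $\mathscr P(u^\infty)$ lies in each union of well-separated convex sets that carries $u^\infty$. This gives the first inclusion, and the second one holds by definition. The convex hull of $\mathscr P(u^\infty)$ is a convex carrier, so it contains $\mathscr C(u^\infty)$. ∎

**Example 4.3.** For small $\varepsilon>0$, the body $\{x_1^2+x_2^2+x_3^4-\varepsilon x_3^2\le1\}$ is smooth and star-shaped with $H>0$, because this is true for $\varepsilon=0$. It has a waist, so it is not convex. Any smooth knot or link in $\mathbb R^3$ has area zero and hence satisfies (4.1). By Theorem 3.2(c), each of these sets is the Plateau scattering support of the far field of a generic source on it. ◇

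**Example 4.4.** Let $\Sigma\subset\mathbb R^3$ be a smooth compact oriented surface with boundary that is the only surface of least area in its class. Minimal graphs over a disc are classical examples. The assumption means that $|\Sigma\triangle\partial^*U|>|\Sigma|$ for all $U\in\mathcal E$ of positive volume, which is (4.1). So $\Sigma$ is a Plateau set.

For a plane wave $v$, consider the Kirchhoff integral

$$u(x)=\int_\Sigma\Big(v(y)\frac{\partial\Phi_\kappa(x-y)}{\partial\nu(y)}-\Phi_\kappa(x-y)\frac{\partial v}{\partial\nu}(y)\Big)\,\mathrm ds(y).$$

By Green's theorem, its far field pattern does not change if $\Sigma$ is replaced by another surface with the same oriented rim. All these surfaces carry $u^\infty$. Since $u$ jumps by $v\ne0$ across $\Sigma$, no full proper subset of $\Sigma$ does. Hence $\mathscr P(u^\infty)=\Sigma$. For connected $\Sigma$, Corollary 4.2 shows that $\mathscr W(u^\infty)$ and $\mathscr C(u^\infty)$ both equal the convex hull of $\Sigma$, which has positive volume unless $\Sigma$ is flat. ◇

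## 5 Necessity of the Plateau condition

Area does not occur in Definition 2.2. The next theorem shows that it nevertheless governs which sets can belong to a support family.

**Theorem 5.1.** *Let $\mathcal A$ be a support family in $\mathbb R^n$, $n\in\{2,3\}$, and let $K\in\mathcal A$.*

*(a) Suppose that $\mathcal A$ contains all Plateau sets. If $T$ is a surface whose closure lies in the interior of $K$, then $K$ contains every surface of least area that is equivalent to $T$.*

*(b) Suppose that $\mathcal A$ is invariant under rotations and translations. If $K$ coincides near $x_0\in\partial K$ with the closure of a $C^2$ domain, then $H(x_0)\ge0$.*

*Proof.* (a) Let $S=T\triangle\partial^*F$ have least area, and let $M=\partial^*F\setminus\overline T$. Let $O$ be the interior of $K$ and put $L=M\setminus O$. By (P5), $L$ is a compact set of finite area. We claim that it satisfies (4.1).

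Suppose that $|\partial^*U\cap L|\ge|\partial^*U\setminus L|$ for some $U\in\mathcal E$. Since $L\subset S$ and $|S\triangle\partial^*U|\ge|S|$, we have

$$|\partial^*U\cap S|\ge|\partial^*U\cap L|\ge|\partial^*U\setminus L|\ge|\partial^*U\setminus S|\ge|\partial^*U\cap S|.\tag{5.1}$$

So equality holds throughout. Therefore $S'=S\triangle\partial^*U$ also has least area, and $\partial^*U$ meets $S\setminus L$ in a set of area zero.

Now (P5) applies to $M'=\partial^*(F\triangle U)\setminus\overline T$. This hypersurface contains almost all of $M\cap O$, and hence all of it, being relatively closed. Every component of $M$ meets $O$, for otherwise it would be a compact minimal hypersurface without boundary. By analytic continuation along these components, $M\subset M'$. Thus $L\subset S\cap S'$, which means that $|\partial^*U\cap L|=0$. By (5.1), $U$ has perimeter zero and so volume zero. This proves the claim.

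By Theorem 4.1(a), $L\in\mathcal A$, and by Corollary 2.4, $K\cup L$ is full. Since $\partial^*F\subset K\cup L$ and $L$ has volume zero, (P3) shows that $F\setminus K$ has volume zero. Hence $\partial^*F\subset K$ and $S\subset K$.

(b) Choose coordinates $x=(x',x_n)$ such that $x_0=0$ and $K$ is given near $0$ by $x_n\le q(x')$, where $q(0)=0$, $\nabla q(0)=0$, and the Hessian of $q$ at $0$ is diagonal. Suppose that $H(0)<0$, i.e., $\Delta q(0)>0$.

Let $\sigma x_1=-x_1$ if $n=2$, and $\sigma(x_1,x_2)=(x_2,x_1)$ if $n=3$. The map $(x',x_n)\mapsto(\sigma x',\varepsilon-x_n)$ is an orientation preserving rigid motion, so the image $L$ of $K$ belongs to $\mathcal A$. Near the origin, $(K\cup L)^c$ is given by

$$q(x')<x_n<\varepsilon-q(\sigma x').$$

The Hessian of $q+q\circ\sigma$ at $0$ is positive definite. So for small $\varepsilon>0$ these inequalities describe, within a fixed neighborhood of the origin, a nonempty open set that lies in a ball of radius $O(\sqrt\varepsilon)$ around $0$. Thus $K\cup L$ is not full, contrary to Corollary 2.4. ∎

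The Plateau convex sets form a support family that is invariant under rigid motions. Theorems 4.1(b) and 5.1(b) therefore give the following characterization.

**Corollary 5.2.** *For a smooth star-shaped body $K\subset\mathbb R^n$, $n\in\{2,3\}$, the following are equivalent:*

*(i) $K$ belongs to some support family that is invariant under rotations and translations;*

*(ii) $H\ge0$ on $\partial K$;*

*(iii) $K$ is a Plateau set.*

**Example 5.3.** Let $K\subset\mathbb R^2$ consist of two disjoint closed discs of radius $r$, with centers $z_1,z_2$ at distance $d$. They are well separated when $d>4r$. We show that $K$ belongs to an invariant support family if and only if $d>2\sqrt2\,r$, and that it is a Plateau set in this case.

A segment $[x_a,y_a]$ in the $a$th disc, with midpoint $m_a$ and length $2\ell_a$, satisfies $\ell_a^2+|m_a-z_a|^2\le r^2$. Hence $\ell_a+|m_a-z_a|\le\sqrt2\,r$. For $d>2\sqrt2\,r$ this gives

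$$|y_1-x_2|+|y_2-x_1|\ge2|m_1-m_2|>2\ell_1+2\ell_2,$$

which is (4.2). For $d\le2\sqrt2\,r$, rotate $K$ by a right angle about $(z_1+z_2)/2$. The four discs form a closed ring around this point, and Corollary 2.4(a) applies. ◇

## 6 Splitting far field patterns without prescribed locations

We call a Plateau set $K\subset\mathbb R^3$ *simple* if $\check H^1(K)=0$. Examples are the compact convex sets, the smooth star-shaped bodies with $H\ge0$, and the surfaces of disc type from Example 4.4.

**Theorem 6.1.** *Suppose that*

$$u^\infty=u_1^\infty+\dots+u_m^\infty=v_1^\infty+\dots+v_p^\infty,$$

*where the $u_i^\infty$ are carried by pairwise disjoint compact sets $K_i$, and the $v_j^\infty$ by pairwise disjoint compact sets $L_j$. Assume that either*

*(i) $n\in\{2,3\}$, and $K=\bigcup_iK_i$ and $L=\bigcup_jL_j$ are Plateau sets, or*

*(ii) $n=3$, and all $K_i$ and $L_j$ are simple.*

*Then there are far field patterns $w_{ij}^\infty$, carried by $K_i\cap L_j$, such that*

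$$u_i^\infty=\sum_jw_{ij}^\infty\qquad\text{and}\qquad v_j^\infty=\sum_iw_{ij}^\infty.\tag{6.1}$$

No condition on the distances between the sets is imposed in (ii). This case rests on the following lemma.

**Lemma 6.2.** *Let $K$ and $L$ be finite disjoint unions of simple sets in $\mathbb R^3$. Then $K\cap L$ is again such a union, and $K\cup L$ is full.*

*Proof.* For compact sets we have the exact Mayer–Vietoris sequence

$$\check H^1(K)\oplus\check H^1(L)\to\check H^1(K\cap L)\to\check H^2(K\cup L)\to\check H^2(K)\oplus\check H^2(L).$$

We first apply it to a simple piece $K_i$ of $K$ and a simple piece $L_j$ of $L$. The first term vanishes by assumption, and the third by Lemma 3.4(b) and (2.1). Hence the Plateau set $K_i\cap L_j$ is simple.

Now $K\cap L$ is the disjoint union of these sets, so $\check H^1(K\cap L)=0$. Since $K$ and $L$ are full, the last term of the sequence for $K$ and $L$ vanishes as well. Thus $\check H^2(K\cup L)=0$. ∎

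*Proof of Theorem 6.1.* In both cases $K$, $L$ and $K\cup L$ are full, by Lemma 3.4 or Lemma 6.2. So $K\cap L$ carries $u^\infty$ by Proposition 2.3. Lemma 2.1(b) gives $u^\infty=\sum_{i,j}w_{ij}^\infty$ with $w_{ij}^\infty$ carried by $K_i\cap L_j$. The sum $\sum_jw_{ij}^\infty$ is carried by $K_i$, so it equals $u_i^\infty$ by the uniqueness in Lemma 2.1(b). The second identity follows in the same way. ∎

Call a nonzero far field pattern in $\mathbb R^3$ *indecomposable* if it is not the sum of two or more nonzero far field patterns with pairwise disjoint simple carriers. If all $u_i^\infty$ and $v_j^\infty$ are indecomposable, then each row and each column of $(w_{ij}^\infty)$ has exactly one nonzero entry. This proves the following.

**Corollary 6.3.** *Up to the order of the terms, a far field pattern in $\mathbb R^3$ has at most one splitting into finitely many indecomposable components with pairwise disjoint simple carriers.*

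A generic source $f$ on a nonempty connected simple set $K$ has an indecomposable far field pattern. Indeed, suppose that a disjoint union $L$ of simple sets $L_j$ carries $\mathcal Ff$. Then so does $K\cap L$, and $K\subset L$ by Theorem 3.2(c). Thus $K$ lies in a single $L_j$, and all other components vanish by Lemma 2.1(b).

**Remark 6.4.** Case (ii) has no analog in the plane. For the ring of four discs in Example 5.3, Proposition 2.3 yields two splittings for which (6.1) is impossible. Planar counterexamples for disjoint unions of convex sets go back to [15].

In $\mathbb R^3$, Lemma 6.2 and Corollary 2.4 give a second support family, generated by the finite disjoint unions of simple sets. It cannot be merged with the first one. To see this, let $T$ consist of two coaxial unit discs at distance $h<1$, and let $K$ consist of two disjoint convex bodies, each containing one disc in its interior. By (P3), a surface in $K$ that is equivalent to $T$ splits into two surfaces equivalent to the two discs. So it has area at least $2\pi$. The cylindrical band between the rims is equivalent to $T$ and has area $2\pi h$. By Lemma 3.3 and Theorem 5.1(a), no support family contains both $K$ and all Plateau sets.

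We finally turn to noisy data. Let $n=3$, and let $f=f_1+\dots+f_m$, where $f_j$ is supported in a compact convex set $K_j$. Write $u_j^\infty=\mathcal Ff_j$, and let $\|\cdot\|_1$ be the total variation norm. We assume that numbers $R,d,C>0$ are known such that

$$K_j\subset B_R(0),\qquad\operatorname{dist}(K_j,K_l)\ge d\quad(j\ne l),\qquad\|f\|_1\le C,\tag{6.2}$$

and that the data satisfy $\|u^{\infty,\delta}-\mathcal Ff\|_{L^2(S^2)}\le\delta$. The number $d$ may be arbitrarily small compared with the diameters of the sets $K_j$ and with the wavelength.

Fix a grid of closed cubes of diameter less than $d/2$, and consider the convex hulls of collections of those cubes that meet $B_R(0)$. Let $\mathcal D$ be the finite family of all disjoint unions of such hulls.

---

**Algorithm 6.1** Far field splitting without prescribed locations

1. Accept $L\in\mathcal D$ if the problem
$$\text{minimize }\|g\|_1\quad\text{subject to}\quad\operatorname{supp}g\subset L,\quad\|\mathcal Fg-u^{\infty,\delta}\|_{L^2(S^2)}\le\delta\tag{6.3}$$
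is feasible with minimal value at most $C$.
2. Let $\Lambda$ be the intersection of the accepted sets, and let $\Lambda_1,\dots,\Lambda_p$ be its connected components. These are convex.
3. Choose $\varepsilon>0$, depending only on $\Lambda$, such that the closed $\varepsilon$-neighborhoods $\Lambda_k^\varepsilon$ are pairwise disjoint. Solve (6.3) with $L=\bigcup_k\Lambda_k^\varepsilon$, and let $g^\delta$ be a minimizer, or zero if the problem is infeasible.
4. Return $v_k^{\infty,\delta}=\mathcal F(g^\delta|_{\Lambda_k^\varepsilon})$ for $k=1,\dots,p$.

---

**Theorem 6.5.** *Let $n=3$ and assume (6.2). There is $\delta_0>0$, depending on $f$, such that for $\delta<\delta_0$ the set $\Lambda$ is independent of $\delta$ and of the noise, and carries $\mathcal Ff$. As $\delta\to0$, each $v_k^{\infty,\delta}$ converges in $L^2(S^2)$ to a far field pattern $v_k^\infty$ carried by $\Lambda_k$. The index sets*

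$$I_j=\{k\mid\operatorname{dist}(x,K_j)<d/2\text{ for all }x\in\Lambda_k\}$$

*partition $\{1,\dots,p\}$, and $u_j^\infty=\sum_{k\in I_j}v_k^\infty$. If $u_1^\infty,\dots,u_m^\infty$ are indecomposable, they are precisely the nonzero limits $v_k^\infty$.*

*Proof.* A bounded sequence of measures on a compact set has a weak\* convergent subsequence, and $\mathcal F$ maps the latter to a sequence that converges in $L^2(S^2)$. Hence a set $L\in\mathcal D$ that is accepted for a sequence of data with $\delta\to0$ supports a measure $g$ with $\|g\|_1\le C$ and $\mathcal Fg=\mathcal Ff$. Conversely, a set with this property is always accepted. Since $\mathcal D$ is finite, these are exactly the accepted sets for all small $\delta$.

Let $K_j'$ be the convex hull of the cubes that meet $K_j$. Its points have distance less than $d/2$ from $K_j$. So the sets $K_j'$ are disjoint, and their union is always accepted. Each $\Lambda_k$ thus lies in exactly one $K_j'$, which shows that the sets $I_j$ form a partition.

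By Lemma 6.2 and Proposition 2.3, $\Lambda$ carries $\mathcal Ff$. Let $\mathcal Ff=\sum_kv_k^\infty$ be the decomposition from Lemma 2.1(b). Both $u_j^\infty$ and $\sum_{k\in I_j}v_k^\infty$ are carried by $K_j'$, so they agree by the uniqueness in that lemma. If $u_j^\infty$ is indecomposable, exactly one term of this sum is nonzero.

Since $\Lambda$ is a carrier, $\bigcup_k\Lambda_k^\varepsilon$ supports a fixed source that radiates $\mathcal Ff$. Therefore the problem in step 3 is feasible, and $\|g^\delta\|_1$ stays bounded. Every weak\* accumulation point $g$ of $g^\delta$ as $\delta\to0$ satisfies $\mathcal Fg=\mathcal Ff$. Lemma 2.1(b), applied to the sets $\Lambda_k^\varepsilon$, gives $\mathcal F(g|_{\Lambda_k^\varepsilon})=v_k^\infty$. As these compact sets are disjoint, restriction to each of them is weak\* continuous, and the convergence follows. ∎

## Conclusions

We have shown that far fields in two and three dimensions have smallest carriers in a class of sets defined by area minimization. The resulting support refines the convex and the well-separated scattering supports, and every Plateau convex set occurs as such a support. Any enlargement of the class must obey the same condition for interior surfaces, and for smooth star-shaped bodies nonnegative mean curvature is the exact criterion for membership in an invariant support family. In three dimensions, splittings with disjoint convex carriers are compatible without any separation hypothesis, and under the bounds (6.2) a refinement of the true splitting can be recovered in the limit of vanishing noise. Quantitative stability estimates and an efficient replacement for the exhaustive search in Algorithm 6.1 remain to be developed.
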